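\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}[1]{\mathbf{L}^{#1}}
\newcommand{\HH}{\mathbf{H}^{1}}
\newcommand{\Ck}[1]{\mathbf{C}^{#1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Val}{Val}

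\begin{document}

\title{\textbf{A Short Derivation of the Isaacs Equations\\ for a Mixed ODE-PDE Game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garavello, Rossi and Sylla introduced a zero-sum vaccination game driven by a
transport equation coupled with an ODE. Their main theorem states that its two
value functions are viscosity solutions of infinite-dimensional
Hamilton-Jacobi-Isaacs equations. We give a short, self-contained proof, under
the original assumptions and on the whole cone of nonnegative states where the
game is defined.

First we reduce the dynamics to an ODE in the plane. Then we obtain all the
viscosity inequalities from one expansion at the initial time, in which the
unbounded operator acts on the initial datum only.
\end{abstract}

\section{Introduction}

This note concerns the two-player zero-sum game proposed in~\cite{GRS} as a model
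of the conflict over vaccination. The state consists of the density $S(t,\xi)$ of
susceptible people with propensity $\xi\in[0,1]$ to be vaccinated, and of the
amount $I(t)$ of infected people. It evolves according to
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\p_t S+\p_\xi\big(g(\xi,u_1,u_2)S\big)&=-\big(f(\xi)+\alpha(I)\big)S,\\
\dot I&=-\beta I+\alpha(I)\int_0^1S(t,\xi)\dd\xi .
\end{aligned}
\right.
\end{equation}
Here $f$, $\alpha$ and $\beta$ are the rates of vaccination, infection and
removal. A health authority chooses $u_1$ to minimize a discounted cost, which an
opponent tries to maximize through $u_2$.

The main result of that paper, \cite[Theorem~2.11]{GRS}, says that the lower and
upper values solve the corresponding Isaacs equations in the viscosity sense. The
difficulty is that the test functions are differentiable in $\LL2$, whereas the
Hamiltonian makes sense only for $S\in\HH$. The proof in~\cite{GRS}, the only one
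we know of, builds the solution from separate stability estimates for the two
equations, a fixed point and a continuation argument. It then evaluates the
Hamiltonian along trajectories. This calls for the propagation of $\HH$
regularity, a chain rule and the continuity of the Hamiltonian in the state,
followed by separate arguments for sub- and super-solutions.

Two observations replace these steps. First, $\alpha(I)$ does not depend on $\xi$,
so it factors out of the transport equation, and~\eqref{eq:system} becomes a
planar ODE. Second, the Hamiltonian is needed only at the initial state. If
$S(0)\in\HH$, the quotients $(S(t)-S(0))/t$ are bounded in $\LL2$. It is therefore
enough to pair them with smooth functions, which absorb the $\xi$-derivative. The
outcome is a first order expansion, uniform in the controls. It reduces the dynamic
programming principle to a game with no state, whose value is the Hamiltonian.

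This is the entire proof when local extrema are understood in $\LL2$. It is also the
entire proof for extrema in $\HH$ when $\p_\xi^2g$ is bounded, for instance when $g$
is affine in the controls. The assumptions of~\cite{GRS} do not include such a
bound. Without it, trajectories may leave an $\HH$ neighbourhood arbitrarily fast,
a case that the argument in~\cite{GRS} does not address; see
Remark~\ref{rmk:example}. We settle it with two further lemmas, used nowhere else.

The game-theoretic tools are classical. Non-anticipating strategies are those of
Varaiya~\cite{Va} and Elliott and Kalton~\cite{EK}. The dynamic programming
principle and the piecewise constant response in Lemma~\ref{lem:frozen} follow
Evans and Souganidis~\cite{ES}; see also~\cite[Chapter~VIII]{BCD}. Deducing both
viscosity inequalities from monotonicity and a short time expansion is the usual
method for nonlinear semigroups~\cite{LN,Bi}. The cumulative force of infection
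appears already in Kermack and McKendrick~\cite{KM}, and continuity in a weaker norm
is a standard device for equations with unbounded terms~\cite{CL}. Apart
from~\cite{GRS}, the closest works are those of Bagagiolo, Capuani and
Marzufero~\cite{BCM1,BCM2} on games for continuity equations. There, a uniform
$\mathbf W^{1,\infty}$ bound on the divergence of the velocity makes the
trajectories continuous in $\HH$.

Section~\ref{sec:framework} recalls the setting and states the results.
Section~\ref{sec:proofs} proves them, without using any result from the works just
cited.

\section{General framework}\label{sec:framework}

We write $\R^+=[0,\infty)$, and function spaces in the variable $\xi$ are over
$(0,1)$. The symbols $\|\cdot\|$ and $\scal{\cdot}{\cdot}$ refer to $\LL2$ or to
$\LL2\times\R$, while $\|\cdot\|_1$ is the $\LL1$ norm.

\subsection{Basic definitions and assumptions}

Let $M_1,M_2,\beta,\kappa,\theta$ be positive constants. The controls are the pairs
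$u=(u_1,u_2)$ with $u_i\in\cU_i:=\LL\infty((0,\infty);[0,M_i])$. The letter $u$ also
denotes a point of $Q:=[0,M_1]\times[0,M_2]$. The states $\bY=(S,I)$ and the regular
states form the cones
\[
\cK:=\LL2((0,1);\R^+)\times\R^+,\qquad \cK^1:=\cK\cap(\HH\times\R).
\]
The following assumptions, those of~\cite{GRS}, are in force throughout.
\begin{itemize}
\item[$(\boldsymbol\alpha)$] $\alpha:\R^+\to\R^+$ is $L$-Lipschitz for some $L>0$, and
$\alpha(0)=0$.
\item[\textbf{(F)}] $f:[0,1]\to[0,1]$ is Lipschitz and nondecreasing, with $f(0)=0$
and $f(1)=1$.
\item[\textbf{(G)}] $g:[0,1]\times Q\to\R$ is continuous. Each $g(\cdot,u)$ is of class
$\Ck2$ and vanishes at $0$ and $1$, and $|\p_\xi g|\le\gamma$ for a constant $\gamma$.
\end{itemize}
In particular $|g|\le\gamma$. Given the controls, let $X(t,y)$ be the flow defined by
$\p_tX=g(X,u(t))$ and $X(0,y)=y$. Each $X(t,\cdot)$ is an increasing $\Ck1$
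diffeomorphism of $[0,1]$, and
\begin{equation}\label{eq:flow}
|X(t,y)-y|\le\gamma t,\qquad
J:=\p_yX=\exp\int_0^t\p_\xi g\big(X(s,y),u(s)\big)\dd s\in[\e^{-\gamma t},\e^{\gamma t}].
\end{equation}
Both $X$ and $J$ are continuous in $(t,y)$. For an initial density $S_o$ we set
\[
w(t,y):=\exp\Big(-\int_0^tf(X(s,y))\dd s\Big),\qquad
m(t):=\int_0^1w(t,y)S_o(y)\dd y .
\]

\subsection{Analytical results}

\begin{definition}
A solution with datum $\bY_o=(S_o,I_o)\in\cK$ is a map $\bY=(S,I)\in\Ck0(\R^+;\cK)$
with $\bY(0)=\bY_o$ that satisfies the ODE in~\eqref{eq:system} and, for all
$\varphi\in\Ck\infty_{\mathbf c}(\R\times(0,1))$,
\begin{equation}\label{eq:weak}
\int_0^\infty\!\!\int_0^1S\big(\p_t\varphi+g\,\p_\xi\varphi-(f+\alpha(I))\varphi\big)\dd\xi\dd t
+\int_0^1S_o\,\varphi(0,\cdot)\dd\xi=0 .
\end{equation}
\end{definition}

\begin{theorem}\label{th:planar}
For all controls and all $\bY_o\in\cK$ there is exactly one solution. It is given by
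\begin{gather}
S(t,X(t,y))\,J(t,y)=\e^{-A(t)}w(t,y)S_o(y),\label{eq:formula}\\
\dot I=-\beta I+\alpha(I)\,m(t)\,\e^{-A},\qquad \dot A=\alpha(I),\qquad
(I,A)(0)=(I_o,0).\label{eq:planar}
\end{gather}
Moreover, for all $t\ge0$,
\begin{equation}\label{eq:bound}
I(t)+\beta\int_0^tI(s)\dd s\le I_o+\|S_o\|_1 .
\end{equation}
\end{theorem}

The cost associated with $\bY_o\in\cK$ is
\[
\cF(\bY_o,u):=\int_0^\infty\e^{-\theta t}\ell(I(t),u(t))\dd t,\qquad
\ell(I,u):=\kappa(I+u_1)-u_2-\int_0^1g(\xi,u)\dd\xi .
\]

\begin{definition}
A map between control sets is a non-anticipating strategy if, for every $t>0$, it
sends controls that agree a.e.\ on $[0,t]$ to controls that agree a.e.\ on $[0,t]$.
Let $\Gamma$ be the set of such maps $\cU_2\to\cU_1$, and $\Delta$ the set of such maps
$\cU_1\to\cU_2$. For a bounded function $\Phi$ on $\cU_1\times\cU_2$, put
\[
\Val^-\Phi:=\inf_{\cS\in\Gamma}\,\sup_{u_2\in\cU_2}\Phi(\cS(u_2),u_2),\qquad
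\Val^+\Phi:=\sup_{\cS\in\Delta}\,\inf_{u_1\in\cU_1}\Phi(u_1,\cS(u_1)).
\]
The lower and upper values are $V(\bY_o):=\Val^-\cF(\bY_o,\cdot)$ and
$U(\bY_o):=\Val^+\cF(\bY_o,\cdot)$.
\end{definition}

Both operations $\Val^\pm$ are monotone and commute with the addition of constants.
Hence they are $1$-Lipschitz for the supremum norm.

\begin{theorem}\label{th:dpp}
The functions $V$ and $U$ are continuous on $\cK$ for the norm of $\LL2\times\R$. For
all $\bY_o\in\cK$ and $t>0$,
\begin{equation}\label{eq:dpp}
V(\bY_o)=\Val^-\Big\{\int_0^t\e^{-\theta s}\ell(I(s),u(s))\dd s+\e^{-\theta t}V(\bY(t))\Big\},
\end{equation}
and the same identity holds for $U$ with $\Val^+$.
\end{theorem}

For $\bY\in\cK^1$, $\bP\in\LL2\times\R$ and $u\in Q$, define
\begin{gather*}
b(\bY,u):=\Big(\p_\xi\big(g(\cdot,u)S\big)+(f+\alpha(I))S,\ \beta I-\alpha(I)\int_0^1S\dd\xi\Big),\\
\cH(\bY,\bP,u):=\scal{b(\bY,u)}{\bP}-\ell(I,u),\qquad
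\underline\cH:=\min_{u_2}\max_{u_1}\cH,\qquad
\overline\cH:=\max_{u_1}\min_{u_2}\cH .
\end{gather*}
These extrema over $u_i\in[0,M_i]$ are attained, by Lemma~\ref{lem:expansion}.

\begin{definition}\label{def:viscosity}
Let $H$ be $\underline\cH$ or $\overline\cH$. A continuous $W:\cK^1\to\R$ is a viscosity
solution of $\theta W+H(\bY,\nabla W)=0$ if, for every $\phi\in\Ck1(\LL2\times\R;\R)$,
the number
\[
\theta W(\bY_o)+H(\bY_o,\nabla\phi(\bY_o))
\]
is nonpositive at each local maximum point $\bY_o\in\cK^1$ of $W-\phi$, and nonnegative
at each local minimum point. Here $\cK^1$ carries the topology of $\HH\times\R$.
\end{definition}

A local extremum for the $\LL2$ topology is also one for the $\HH$ topology, so this is
the more demanding of the two meanings of ``local''. We can now state
\cite[Theorem~2.11]{GRS}.

\begin{theorem}\label{th:main}
Under $(\boldsymbol\alpha)$, \textup{\textbf{(F)}} and \textup{\textbf{(G)}}, the values
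$V$ and $U$ are viscosity solutions on $\cK^1$ of
\[
\theta V+\underline\cH(\bY,\nabla V)=0\qquad\text{and}\qquad
\theta U+\overline\cH(\bY,\nabla U)=0 .
\]
\end{theorem}

\begin{remark}
In~\cite{GRS} the equations are displayed on $\HH\times\R$, but $\alpha$, the cost and
hence the values are defined for nonnegative data only. This is why we work on
$\cK^1$, with boundary points included and extrema taken relative to $\cK^1$. One may
also extend the game to signed data, by extending $\alpha$ to a nonnegative Lipschitz
function on $\R$. Sections~\ref{ssec:system} and~\ref{ssec:game} then apply unchanged,
with $|I|$ and $|I_o|$ in~\eqref{eq:bound}. They give the viscosity inequalities on all
of $\HH\times\R$ at $\LL2$ extrema, and at $\HH$ extrema if $\p_\xi^2g$ is bounded. Only
Section~\ref{ssec:rough} needs the sign of $S$.
\end{remark}

\begin{remark}\label{rmk:example}
Assumption \textbf{(G)} gives no $\HH$ bound that is uniform in the controls. It holds for
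$g=u_2\,\xi(1-\xi)\sin(\xi/u_2)$, extended by $0$ at $u_2=0$. Take $S_o\equiv1$, $I_o=0$
and $u_2\equiv\eps$. The points $\xi_j=j\pi\eps\in[0,1]$ are fixed by the flow, so
\eqref{eq:formula} gives
\[
S(t,\xi_j)=\exp\big(-tf(\xi_j)-(-1)^j\,t\,\xi_j(1-\xi_j)\big).
\]
For every $t>0$ the total variation of $S(t)$, and with it the $\HH$ norm, tends to
infinity as $\eps\to0$.
\end{remark}

\section{Proofs}\label{sec:proofs}

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to0^+$ and are always
\emph{uniform with respect to the controls}.

\subsection{The mixed system}\label{ssec:system}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:planar}}]
Let $I\ge0$ be continuous and $A(t)=\int_0^t\alpha(I)\dd s$. By mollification,
\eqref{eq:weak} may be tested with compactly supported Lipschitz functions. This class is
preserved by the locally bi-Lipschitz change of variables $(t,y)\mapsto(t,X(t,y))$, which
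turns~\eqref{eq:weak} into the weak form of
\[
\p_t\sigma=-\big(f(X)+\alpha(I)\big)\sigma,\qquad\sigma(0)=S_o,
\qquad\text{where }\sigma:=S(t,X)J .
\]
Thus~\eqref{eq:weak} is equivalent to~\eqref{eq:formula}. That formula defines a
nonnegative $S\in\Ck0(\R^+;\LL2)$: this is clear for continuous $S_o$, and follows in
general by density, since $\|S(t)\|\le\e^{\gamma t/2}\|S_o\|$. It also gives
$\int_0^1S\dd\xi=m\e^{-A}$, so the equation for $I$ becomes~\eqref{eq:planar}.

The right hand side of~\eqref{eq:planar} is locally Lipschitz in $(I,A)$, and $I$ stays
nonnegative because $\alpha(0)=0$. Finally, $|m|\le\|S_o\|_1$ implies
$\frac{\mathrm d}{\mathrm dt}\big(I+\|S_o\|_1\e^{-A}\big)\le-\beta I$. This
yields~\eqref{eq:bound}, hence global existence.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:expansion}
Let $\bY_o\in\cK^1$ and $\bP\in\LL2\times\R$. Then $u\mapsto\scal{b(\bY_o,u)}{\bP}$ is
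continuous on $Q$, and
\[
\|\bY(t)-\bY_o\|=O(t),\qquad
\scal{\bY(t)-\bY_o}{\bP}=-\int_0^t\scal{b(\bY_o,u(s))}{\bP}\dd s+o(t).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:planar} and~\eqref{eq:bound}, $I(t)-I_o$ and $A(t)$ are $O(t)$. Then
\eqref{eq:flow} and~\eqref{eq:formula} give $S(t,X(t,y))=(1+O(t))S_o(y)$, uniformly in
$y$. By the Cauchy-Schwarz inequality,
\[
\int_0^1|S_o(X(t,y))-S_o(y)|^2\dd y
\le\gamma t\iint_{|z-y|\le\gamma t}|S_o'(z)|^2\dd z\dd y\le2\gamma^2t^2\|S_o'\|^2 .
\]
So $(S(t)-S_o)\circ X(t,\cdot)$ is $O(t)$ in $\LL2$. As $J\le\e^{\gamma t}$, so is
$S(t)-S_o$.

Now both $(\bY(t)-\bY_o)/t$ and $b(\bY_o,u)$ are uniformly bounded in $\LL2\times\R$. By
density, it suffices to prove the other two claims for $\bP=(p,q)$ with
$p\in\Ck1([0,1])$. Set
\[
B(\bY,u):=\scal{S}{(f+\alpha(I))p-g(\cdot,u)p'}+q\Big(\beta I-\alpha(I)\int_0^1S\dd\xi\Big).
\]
This function is continuous in $u$, and Lipschitz in $\bY$ on bounded subsets of $\cK$,
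uniformly in $u$. Since $g$ vanishes at $0$ and $1$, we have
$B(\bY_o,u)=\scal{b(\bY_o,u)}{\bP}$. Differentiating
$\scal{\bY(t)}{\bP}=\e^{-A}\int_0^1w\,S_o\,p(X)\dd y+qI$, we find for a.e.\ $t$
\[
\frac{\mathrm d}{\mathrm dt}\scal{\bY(t)}{\bP}=-B(\bY(t),u(t))=-B(\bY_o,u(t))+O(t).
\]
An integration in time concludes the proof.
\end{proof}

\subsection{Two-player game}\label{ssec:game}

We write the proofs for $V$ and $\Val^-$. Those for $U$ and $\Val^+$ are obtained by
exchanging the players and changing the sign of the payoff.

\subsubsection{Dynamic programming principle}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:dpp}}]
\textbf{Continuity.} Take the same controls and two data satisfying
$I_o+\|S_o\|_1\le R$. The two functions $m$ differ by at most $\|S_o-\bar S_o\|$. We apply
Gronwall's lemma to~\eqref{eq:planar} on $[0,T]$ and use~\eqref{eq:bound} afterwards:
\[
|\cF(\bY_o,u)-\cF(\bar\bY_o,u)|\le C_{R,T}\|\bY_o-\bar\bY_o\|+2\kappa R\,\e^{-\theta T}/\theta .
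\]
The bound does not depend on $u$, so it passes to $V$. Since $T$ is arbitrary, $V$ is
continuous.

\textbf{Identity~\eqref{eq:dpp}.} Write $u_2=v\oplus\hat v$, where $v$ is the restriction
of $u_2$ to $[0,t]$ and $\hat v=u_2(t+\cdot)$. The elements of $\Gamma$ are exactly the maps
\[
\cS(v\oplus\hat v)=\cS^0(v)\oplus\cS_v(\hat v),
\]
where $\cS^0$ is a non-anticipating strategy on $[0,t]$ and $(\cS_v)_v$ is an arbitrary
family in $\Gamma$. By uniqueness of solutions, the corresponding cost is
\[
\int_0^t\e^{-\theta s}\ell(I(s),u(s))\dd s+\e^{-\theta t}\cF\big(\bY(t),\cS_v(\hat v),\hat v\big),
\]
where the integral and $\bY(t)$ depend only on $\cS^0(v)$ and $v$. Take the supremum in
$\hat v$. The infimum over the families $(\cS_v)_v$ then commutes with the supremum in $v$,
because an $\eps$-optimal $\cS_v$ can be chosen separately for each $v$. This replaces
$\cF$ by $V(\bY(t))$, and the remaining $\inf_{\cS^0}\sup_v$ is the right hand side
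of~\eqref{eq:dpp}.
\end{proof}

\subsubsection{Hamilton-Jacobi equations}

\begin{lemma}\label{lem:frozen}
If $h:Q\to\R$ is continuous and $t>0$, then
\[
\Val^-\int_0^th(u(s))\dd s=t\max_{u_2}\min_{u_1}h,\qquad
\Val^+\int_0^th(u(s))\dd s=t\min_{u_1}\max_{u_2}h .
\]
\end{lemma}

\begin{proof}
Constant controls $u_2$ give ``$\ge$'' in the first identity. By uniform continuity, for
each $\eps>0$ there is a step function $\psi:[0,M_2]\to[0,M_1]$ with
$h(\psi(v),v)\le\min h(\cdot,v)+\eps$ for all $v$. The strategies
$u_2\mapsto\psi\circ u_2$ give ``$\le$''.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Continuity is part of Theorem~\ref{th:dpp}. Let $V-\phi$ have a local maximum at
$\bY_o\in\cK^1$, and set $\bP=(p,q):=\nabla\phi(\bY_o)$. The maximum property is used only
through the inequality
\begin{equation}\label{eq:touch}
V(\bY(t))\le V(\bY_o)+\scal{\bY(t)-\bY_o}{\bP}+o(t).
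\end{equation}

\textbf{Step 1: The viscosity inequalities.} Assume~\eqref{eq:touch}. Since
$\e^{-\theta s}\ell(I(s),u(s))=\ell(I_o,u(s))+O(s)$, Lemma~\ref{lem:expansion} gives
\[
\int_0^t\e^{-\theta s}\ell(I(s),u(s))\dd s+\e^{-\theta t}V(\bY(t))
\le V(\bY_o)-\int_0^t\big[\theta V(\bY_o)+\cH(\bY_o,\bP,u(s))\big]\dd s+o(t).
\]
Apply $\Val^-$ to both sides. By~\eqref{eq:dpp} and Lemma~\ref{lem:frozen},
\[
V(\bY_o)\le V(\bY_o)-t\big[\theta V(\bY_o)+\underline\cH(\bY_o,\bP)\big]+o(t),
\]
so $\theta V(\bY_o)+\underline\cH(\bY_o,\bP)\le0$. At a local minimum, \eqref{eq:touch} and
all the inequalities in this step are reversed. For $U$ one applies $\Val^+$, which
produces $\overline\cH$.

\textbf{Step 2: Proof of~\eqref{eq:touch}.} As $\|\bY(t)-\bY_o\|=O(t)$ and $\phi$ is
differentiable, \eqref{eq:touch} holds as soon as $(V-\phi)(\bY(t))\le(V-\phi)(\bY_o)$ for
all small $t$ and all controls. If the maximum is local for the $\LL2$ topology, this is
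true because $V$ is continuous on $\cK$ and $\cK^1$ is dense in $\cK$.

Suppose now that it is local only for the $\HH$ topology. Functions $Z$ that tend to $S_o$
in $\LL2$ and stay bounded in $\HH$ converge weakly in $\HH$, so they satisfy
\begin{equation}\label{eq:weakH1}
\|Z-S_o\|_{\HH}^2=\|Z'\|^2-\|S_o'\|^2+o(1).
\end{equation}
If $\p_\xi^2g$ is bounded, the factor $\e^{-A}w/J=1+O(t)$ in~\eqref{eq:formula} has
Lipschitz constant $O(t)$ in $y$. Therefore $\|\p_\xi S(t)\|\le\|S_o'\|+O(t)$.
By~\eqref{eq:weakH1}, $\|S(t)-S_o\|_{\HH}=o(1)$, and~\eqref{eq:touch} follows again. The
case of unbounded $\p_\xi^2g$ is treated in the next subsection.
\end{proof}

\subsection{Fluxes with unbounded second derivative}\label{ssec:rough}

We replace $S(t)$ by a function in the given $\HH$ neighbourhood of $S_o$, and show that
$V$ changes only by $o(t)$. The error is measured in the weak norm
\[
\|S\|_*:=\max_{x\in[0,1]}\Big|\int_0^xS(\xi)\dd\xi\Big| .
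\]

\begin{lemma}\label{lem:smooth}
Let $\bY_o\in\cK^1$ and $\delta>0$. For all small $t$, uniformly in the controls, there is
a nonnegative $Z\in\HH$ with
\[
\|Z-S_o\|_{\HH}<\delta,\qquad\|Z-S(t)\|=O(t),\qquad\|Z-S(t)\|_*=O(t^{3/2}).
\]
\end{lemma}

\begin{proof}
We use Tikhonov regularization. By Lemma~\ref{lem:expansion}, there is $\nu>0$ such that
$\|S(t)-S_o\|\le\nu t\delta/2$ for small $t$. Let $Z$ be the unique minimizer of
$\|Z-S(t)\|^2+\nu^2t^2\|Z'\|^2$ in $\HH$. It is nonnegative, since $|Z|$ does at least as
well. Comparison with $S_o$ gives $\|Z-S(t)\|=O(t)$ and
$\|Z'\|^2\le\|S_o'\|^2+\delta^2/4$, so the first claim follows from~\eqref{eq:weakH1}. The
Euler-Lagrange equation says that $\zeta(x):=\int_0^x(Z-S(t))\dd\xi$ equals
$\nu^2t^2Z'(x)$. Hence $\max\zeta^2\le2\|\zeta\|\,\|\zeta'\|=O(t^3)$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $0<r<R$. There is $C>0$ such that
\[
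|V(S_o,I_o)-V(\bar S_o,I_o)|\le C\|S_o-\bar S_o\|_*
\]
for all states in $\cK$ with $I_o\ge r$ and $I_o+\max\{\|S_o\|_1,\|\bar S_o\|_1\}\le R$.
The same is true of $U$.
\end{lemma}

\begin{proof}
Fix the controls and let $d:=\|S_o-\bar S_o\|_*$. It suffices to prove
$|I(t)-\bar I(t)|\le Cd\,\e^{\theta t/2}$, where $C$ denotes constants depending only on
$r,R,L,\beta,\theta$. We may assume $\alpha\in\Ck1$. Indeed, after extending $\alpha$ by
zero, the averages $n\int_{I-1/n}^I\alpha$ satisfy $(\boldsymbol\alpha)$ with the same $L$
and converge uniformly to $\alpha$.

\textbf{Step 1: Linearization.} By \textbf{(F)}, $w(t,\cdot)$ is nonincreasing with values
in $[0,1]$. An integration by parts thus gives $|m(t)-\bar m(t)|\le d$ for all $t$. For
$\lambda\in[0,1]$, let $(I,A)$ solve~\eqref{eq:planar} with
$m_\lambda=(1-\lambda)m+\lambda\bar m$ in place of $m$. Then $0<I\le R$. Put
\[
\mu:=m_\lambda\e^{-A}\in[0,R],\qquad k:=\alpha'(I)\mu-\beta,\qquad
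D:=|\p_\lambda I|,\qquad G:=d+R\,|\p_\lambda A| .
\]
Differentiating~\eqref{eq:planar} in $\lambda$, we get for a.e.\ $t$
\begin{equation}\label{eq:linear}
\dot D\le kD+LIG,\qquad\dot G\le LRD,\qquad D(0)=0,\quad G(0)=d .
\end{equation}
We must show that $D\le Cd\,\e^{\theta t/2}$.

\textbf{Step 2: A weight that compensates $k$.} Consider the decay rate
$z:=-\dot I/I=\beta-\alpha(I)\mu/I$. Since $m_\lambda$ is nonincreasing,
$\dot\mu\le-\alpha(I)\mu$. Using also $I,\mu\le R$, we obtain
\[
\dot z=kz+z^2-\frac{\alpha(I)\dot\mu}{I}
\ge kz+\frac IR\big(z^2+(\beta-z)^2\big)\ge kz+\frac{\beta^2}{2R}\,I .
\]
Let $c:=\beta^2/(2LR^2)$ and $\rho:=z+cI$. As $k+z\le LR$, it follows that
$\dot\rho\ge k\rho$.

Let $\eps\in(0,r)$. By~\eqref{eq:bound}, $I$ reaches $\eps$ at a first time
$T\le R/(\beta\eps)$, and $z(T)\ge0$. Since $\dot z\ge kz$, we have $z\ge0$ from then on.
Therefore
\[
I\le\eps\quad\text{and}\quad cI\le\rho\le\beta+cR\qquad\text{on }[T,\infty).
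\]

\textbf{Step 3: Growth estimate.} Let $\eta:=\min\{1,\theta/(4LR)\}$ and
$E:=D\rho^{\eta-1}$. On $[T,\infty)$, Step~2 and~\eqref{eq:linear} give
\[
\dot E\le\eta kE+LI\rho^{\eta-1}G\le\frac\theta4E+C_0\eps^\eta G,\qquad\dot G\le C_0E,
\]
with $C_0$ depending only on $R,L,\beta,\theta$. Fix $\eps$ so that
$C_0\eps^{\eta/2}\le\theta/4$. Then $N:=E+\eps^{\eta/2}G$ satisfies
$\dot N\le\theta N/2$. On $[0,T]$, Gronwall's lemma and~\eqref{eq:linear} give
$D+G\le Cd$. As $\rho(T)\ge c\eps$, also $N(T)\le Cd$. Thus $D\le Cd\,\e^{\theta t/2}$ for
all $t$, and it remains to integrate in $\lambda$.
\end{proof}

\begin{proof}[\textbf{End of the proof of Theorem~\ref{th:main}}]
Take $Z$ from Lemma~\ref{lem:smooth}, with $\delta$ so small that, for small $t$, the state
$(Z,I(t))$ lies in the neighbourhood where $\bY_o$ maximizes $V-\phi$. We have
$\scal{Z-S(t)}{p}=o(t)$. For step functions $p$ this follows from the bound on
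$\|Z-S(t)\|_*$, and it extends to $\LL2$ by density because $\|Z-S(t)\|=O(t)$. Hence
\[
V(Z,I(t))-V(\bY_o)\le\phi(Z,I(t))-\phi(\bY_o)=\scal{\bY(t)-\bY_o}{\bP}+o(t).
\]
If $I_o>0$, Lemma~\ref{lem:lip} gives $V(\bY(t))=V(Z,I(t))+O(t^{3/2})$. If $I_o=0$, then
$I\equiv0$ whatever the initial density, so $V(\cdot,0)$ is constant and
$V(\bY(t))=V(Z,I(t))$. In both cases~\eqref{eq:touch} holds. The same lines give the
reverse inequality at a minimum, and they apply to $U$ as well.
\end{proof}

\end{document}
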